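# Modal Analysis with an Optimal Number of Compressive Measurements

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wireless Structural Health Monitoring (SHM) systems infer the mode shapes of a structure from vibration samples, each of which costs battery power. Park, Wakin, and Gilbert showed that on the order of $\epsilon^{-2}N\log N$ noiseless random samples per sensor yield approximations to $N$ orthonormal mode shapes, with an error equal to $\epsilon$ times a factor that diverges as two modal amplitudes approach each other. Later methods are exact for random mode shapes, but their sample counts retain logarithmic factors. In this paper, we give a random sampling scheme and an estimator that recover all $K$ active modes from $O(K)$ samples per sensor, taken over a time span inversely proportional to the smallest frequency gap. The bandwidth and the amplitudes are unrestricted. Recovery is exact without noise, and with noise the error bound holds for all modes at once with no logarithmic loss. For orthonormal mode shapes and a fixed success probability, we show that the number of samples, the time span, and the error are each optimal up to a constant.

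## I. Introduction

### A. Wireless Structural Health Monitoring

Damage changes the way a bridge or a building vibrates. An SHM system therefore records vibrations at $N$ locations and sends them to a central node, which estimates the mode shapes and compares them with those of the healthy structure.

With battery-powered sensors, the designer must decide how many samples $M$ each sensor takes and for how long a time $t_{\max}$ it stays awake. Both decisions are made before the modal frequencies are known. A good schedule should thus work for any structure, and it should not amplify the sensor noise.

### B. Compressive Sensing in modal analysis

Let $\delta_{\min}$ and $\delta_{\max}$ bound the smallest and largest gaps between modal frequencies. In [1], Park, Wakin, and Gilbert estimate $N$ orthonormal mode shapes by the left singular vectors of a noiseless data matrix. They use a time span of order $\log N/(\epsilon\delta_{\min})$. Uniform sampling requires $M$ of order $\max(N,\epsilon^{-1}(\delta_{\max}/\delta_{\min})\log N)$. Random sampling removes the dependence on $\delta_{\max}$ and requires $M$ of order $\epsilon^{-2}N\log(N/\tau)$ for failure probability $\tau$. In both cases the error in the $n$th mode is at most

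$$\epsilon\sqrt{\tfrac{1+\epsilon}{1-\epsilon}}\;\mathrm{sep}_n(\epsilon),$$

where $\mathrm{sep}_n$ is infinite if another mode is excited equally strongly.

In [2], Li, Yang, Tang, and Wakin use atomic norm minimization, building on [3]. They recover $K$ modes exactly from about $K\log K\log(NL_0)$ noiseless random samples, where $L_0$ is the length of the Nyquist-rate record. In [4], Yang, Tang, Eldar, and Xie reduce this to about $K\log K\,(1+N^{-1}\log L_0)$. Both guarantees assume that the mode shapes are random.

These results leave open whether the logarithms are needed, and whether so few samples can be used without a loss of accuracy in noise.

### C. Contributions

We show that $O(K)$ samples per sensor and a time span $O(1/\delta_{\min})$ suffice for stable recovery of every mode (Theorem 2), and we give matching lower bounds (Theorem 3). The table lists leading orders at a fixed success probability. Here $\sigma$ is the noise level, $A_n$ is a modal amplitude, and $\kappa$ is the condition number of the mode shape matrix.

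| Result | Samples per sensor | Time span | Error | Setting |
|---|---|---|---|---|
| [1], random times | $\epsilon^{-2}N\log N$ | $\log N/(\epsilon\delta_{\min})$ | $\epsilon\,\mathrm{sep}_n$ | no noise, orthonormal shapes, $K=N$ |
| [2], [3] | $K\log K\log(NL_0)$ | $1/\delta_{\min}$ | $0$ | no noise, random shapes |
| [4] | $K\log K(1+N^{-1}\log L_0)$ | $1/\delta_{\min}$ | $0$ | no noise, random shapes |
| Theorem 2 | $K$ | $1/\delta_{\min}$ | $\kappa\sigma\sqrt{N/M}/\lvert A_n\rvert$ | any linearly independent shapes |

The improvement comes from changing both the distribution of the sample times and the estimator. Our constants are absolute but large, and we report no experiments.

## II. Background

An undamped structure in free vibration obeys $\mathcal M\ddot u+\mathcal Ku=0$, with mass matrix $\mathcal M$ and stiffness matrix $\mathcal K$. As in [1], [2], we work with the analytic signal of $u$,

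$$v(t)=\sum_{n=1}^K A_n\psi_ne^{i\omega_nt}\in\mathbb C^N. \tag{1}$$

The amplitudes $A_n$ are arbitrary complex numbers. The real frequencies satisfy $|\omega_l-\omega_n|\ge\delta_{\min}$ for $l\ne n$.

The mode shapes $\psi_n$ are linearly independent unit vectors, and they form the columns of an $N\times K$ matrix $\Psi$. We write $\|\cdot\|$ for the Euclidean and spectral norms and set $\kappa=\|\Psi\|\|\Psi^\dagger\|$. The setting of [1] is $K=N$ and $\kappa=1$. Allowing $\kappa>1$ covers structures with unequal masses.

## III. Problem Formulation

### A. The sampled signal

All sensors sample at common times $t_1,\dots,t_M\in[0,t_{\max}]$, chosen in advance. The central node receives

$$Y=\Psi\Gamma S+E,\qquad \Gamma=\mathrm{diag}(A_n),\qquad S_{n,j}=e^{i\omega_nt_j}. \tag{2}$$

The entries of $E$ are independent circular complex Gaussians with variance $\sigma^2\ge0$, independent of the times. A time may be listed more than once, and each reading counts toward $M$.

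### B. The role of the SVD

The left singular vectors of $Y$ approximate orthonormal mode shapes when the rows of $S$ are nearly orthogonal and the amplitudes are well separated. This is the mechanism in [1].

We use the right singular vectors, whose span approximately contains the sampled sinusoids. We first locate these sinusoids. We then extract each mode with a filter that cancels the other located sinusoids exactly. Neither step requires $S$ to be well conditioned.

### C. Subspace methods and Fourier hashing

The first step is a regularized form of MUSIC [5]. It is classical that subspace methods identify $K$ modes from $K+1$ suitable noiseless samples (see [6], [7]), so the content of Theorem 2 lies in its stability. Lee, Bresler, and Junge [7] analyze noisy MUSIC on a frequency grid through a local restricted isometry property, which costs a logarithmic factor for random Fourier samples. Off-grid stability results for MUSIC and ESPRIT [8], [9] use equispaced samples, whose number scales with $\delta_{\max}/\delta_{\min}$ in the well-conditioned regime.

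Sampling along random arithmetic progressions comes from sparse Fourier algorithms [10], [11]. For a single channel with off-grid frequencies, Price and Song [11] obtain robust recovery from $K$ times three logarithmic factors in samples, one of which depends on the bandwidth.

The closest technical antecedent is Kapralov's *isolation on average* [12]. It uses $O(K)$ samples to estimate the coefficients at $K$ known grid frequencies, with a bound on the total squared error. Our levels of ever shorter and more numerous progressions, and the idea behind Steps 1 and 2 of Lemma 5, are adapted from that work. What we add is exact cancellation off the grid, control of each mode separately, and the detection of unknown frequencies within the same budget.

## IV. Main Results

This section describes the method and states the two theorems. The proofs are in the Appendix, which also fixes large absolute integers $\Lambda,D_1,\beta,K_0$ and a small absolute constant $c_*$. If there are fewer than $K_0$ modes, we run the method with $K=K_0$. The proofs use only that there are at most $K$ modes.

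### A. Sampling along random progressions

Fix a prime $L\in[K^3,2K^3]$ and identify $\mathbb Z_L$ with $\{0,\dots,L-1\}$. Put

$$D_j=2^{j-1}D_1,\qquad B_j=\lceil D_1^6K/D_j^3\rceil,\qquad j=1,\dots,j_*,$$

where $j_*$ is the first index with $D_j>\log_2K$.

**Definition 1.** A *pattern* $\Omega$ is the concatenation of two independent lists $Q$ and $R$ of elements of $\mathbb Z_L$.

- For each level $j$, the list $Q$ contains $D_j^2$ progressions $(a+\ell h\bmod L)_{|\ell|<B_j}$. All offsets $a$ and steps $h$ are independent and uniform.
- The list $R$ contains $m=\beta K$ independent uniform elements.

Summing over the levels gives $|Q|\le8D_1^5K$. Thus a pattern has length $m_0=|Q|+m=O(K)$.

One *run* draws a step $g$ uniformly from $[t_{\max}/(2L),t_{\max}/L]$ and, independently, two independent patterns $\Omega$ and $\Omega'$. For each index $k$ in these patterns, it averages $r$ readings at time $gk$. This produces two $N\times m_0$ matrices $Y$ and $Y'$. On this grid the $n$th sinusoid is $\chi_{f_n}$, where

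$$\chi_f(k)=e^{2\pi ifk/L},\qquad f_n=\frac{\omega_ngL}{2\pi}\in\mathbb R/L\mathbb Z. \tag{3}$$

For a scalar or vector function $F$ on $\mathbb Z_L$, we write $F_\Omega$ for the row vector or matrix with columns $F(k)$, $k\in\Omega$. With $\nu=C_1\sigma\sqrt{N/(rK)}$ for a large absolute constant $C_1$, define

$$J(f)=\min_{u\in\mathbb C^N}\Big\{\frac1{m_0}\|u^*Y-(\chi_f)_\Omega\|^2+\nu^2\|u\|^2\Big\}. \tag{4}$$

If $Y$ has nonzero singular values $\varsigma_j$ and right singular vectors $\zeta_j$, then

$$J(f)=1-\frac1{m_0}\sum_j\frac{\varsigma_j^2}{\varsigma_j^2+m_0\nu^2}\,|(\chi_f)_\Omega\zeta_j|^2.$$

> **Algorithm 1: One run of mode shape estimation**
>
> 1. Compute $J$ from the SVD of $Y$.
> 2. Find a minimizer of $J$ on the remaining part of $\mathbb R/L\mathbb Z$. If its value exceeds $c_*$, go to step 3. Otherwise select it, delete the open arc of radius $2$ around it, and repeat, making at most $K$ selections.
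> 3. For the selected frequencies, form the weight vectors $W_{\eta_n}$ on $\Omega'$ given by (14) and (19).
> 4. Return the vectors $Y'W_{\eta_n}$, padded with zeros to a list of length $K$. If the construction of the weights fails, return zeros.

A run requires one SVD, the critical points of one trigonometric polynomial of degree less than $L$, and polynomially many further arithmetic operations.

The full method makes an odd number $n_0\asymp\log(2/\tau)$ of independent runs, with $r=\lfloor M/(2n_0m_0)\rfloor$. It returns the list whose median distance to the $n_0$ lists is smallest, a standard device [13]. The distance between two lists is the largest distance between matched vectors, minimized over matchings.

**Theorem 2.** *There is an absolute constant $C$ with the following property. Let $v$ be any signal of the form (1), let $0<\tau<1$, and suppose that*

$$t_{\max}\ge\frac{C}{\delta_{\min}},\qquad M\ge CK\log(2/\tau). \tag{5}$$

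*The method takes at most $M$ samples per sensor. With probability at least $1-\tau$, its outputs can be labeled $\hat x_1,\dots,\hat x_K$ so that*

$$\max_n\|\hat x_n-A_n\psi_n\|\le C\kappa\sigma\sqrt{\frac{N\log(2/\tau)}{M}}. \tag{6}$$

Let $\hat\psi_n=\hat x_n/\|\hat x_n\|$, taking any unit vector if $\hat x_n=0$. For every excited mode, (6) gives

$$\min_{|\alpha|=1}\|\psi_n-\alpha\hat\psi_n\|\le\frac{2C\kappa\sigma}{|A_n|}\sqrt{\frac{N\log(2/\tau)}{M}}. \tag{7}$$

In the setting of [1] we have $\sigma=0$, so the error is zero even when amplitudes coincide. The time span falls from order $\log N/(\epsilon\delta_{\min})$ to order $1/\delta_{\min}$. The sample count falls from order $\epsilon^{-2}N\log(N/\tau)$ to order $N\log(2/\tau)$, and it remains independent of $\delta_{\max}$.

With noise, the bound for a mode involves only its own amplitude. A very strong mode does not mask a weak one, and modes below the noise floor do not disturb the others.

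Repeated readings serve only to spend a budget above the minimum in (5). They may be replaced by a burst of $r$ equally spaced readings of duration at most $1/\max_n|\omega_n|$. Averaging such a burst multiplies each $A_n$ by a fixed number of modulus at least $\cos1>1/2$, so (7) changes by at most a factor of two.

### B. Limits of any sampling scheme

Consider any method that chooses $M$ times in $[0,t_{\max}]$ in advance, possibly at random, and returns $K$ unit vectors. We let it know the frequencies and amplitudes. We say that it *misses* a mode by $\epsilon$ if all its outputs are at distance at least $\epsilon$ from that mode shape, in the sense of (7).

**Theorem 3.** *There are absolute constants $c>0$ and $K_1$ such that the following holds for $N\ge K\ge K_1$. For any method and in each case below, there is a real matrix $\Psi$ with orthonormal columns for which the stated event has probability at least $1/2$.*

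*(a) If $A_n\neq0$ and at least half of the other amplitudes have modulus at most $|A_n|$, then mode $n$ is missed by $c\min\{1,\sigma\sqrt{N/M}/|A_n|\}$.*

*(b) If $M\le K/4$, then some mode is missed by $1/2$, even when $\sigma=0$.*

*(c) If $\omega_n=n\delta_{\min}$ and $A_n=A>0$ for all $n$, $t_{\max}\le1/(16\delta_{\min})$, and $MA^2\le2^K\sigma^2$, then some mode is missed by $1/2$.*

Suppose the mode shapes are orthonormal, all amplitudes have modulus at least $A$, and $\tau<1/2$ is fixed. The two theorems show that the number of samples per sensor needed to recover every mode to a small error $\epsilon$ is

$$M\asymp K+\frac{N\sigma^2}{A^2\epsilon^2}. \tag{8}$$

By part (c), a substantially shorter time span requires an exponentially large signal-to-noise ratio or sample count. We do not claim that the dependence on $\kappa$ or $\tau$ is optimal.

## Appendix

We first construct a right inverse of the sinusoid matrix from $Q$. Combined with $R$, it yields filters of small norm, which we use both to exclude false frequencies and to extract the modes.

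The constants $\Lambda,D_1,\beta,K_0$ are chosen sufficiently large, in that order, and $K\ge K_0$. In particular $m_0\le2m$. In Appendices A–C, the symbols $C$ and $c$ denote positive constants that do not depend on these four choices.

### A. Preliminary estimates

Write $\langle F\rangle=L^{-1}\sum_{k=0}^{L-1}F(k)$, and let $|f-f'|$ denote distance on $\mathbb R/L\mathbb Z$. Define

$$w(k)=2\sin^2(\pi k/L),\qquad \widetilde F(q)=\langle wF\overline{\chi_q}\rangle\quad(q\in\mathbb Z_L).$$

Then $\langle w\rangle=1$ and $wF=\sum_q\widetilde F(q)\chi_q$.

If $F(k)=\rho(k/L)\chi_f(k)$ with $\rho\in C^2[0,1]$, then for every real $f'$,

$$|\langle wF\overline{\chi_{f'}}\rangle|\le C\|\rho\|_{C^2}(1+|f-f'|)^{-2}. \tag{9}$$

To see this, extend $w(k)\rho(k/L)$ by zero to $\mathbb Z$. Its second differences have $\ell_1$ norm at most $C\|\rho\|_{C^2}/L$. Sum by parts twice and use $|1-e^{2\pi i(f-f')/L}|\ge4|f-f'|/L$. For $|f-f'|\le1$ the trivial bound suffices.

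Call a set of at most $K$ frequencies *separated* if their pairwise distances are at least $\Lambda$. For such a set, let $s(k)$ be the column vector $(\chi_{f_n}(k))_n$, and let $G=\langle wss^*\rangle$. By (9) and a Neumann series, $G-I$ and $G^{-1}-I$ have absolute row and column sums at most $C/\Lambda^2$. The large sieve inequality [14] states that

$$\langle ss^*\rangle\preceq(1+1/\Lambda)I\preceq2I. \tag{10}$$

For a function $F$ and a matrix $Z$, put

$$\mathrm{err}_R(F)=\frac1m\sum_{k\in R}F(k)-\langle F\rangle,\qquad \|Z\|_\diamond=\max\{\|Z\|_F,\ (\log K)\|Z\|\}.$$

**Lemma 4.** *Let $z$ be a fixed vector function with*

$$\langle\|z\|^2\rangle\le\lambda^2,\qquad\|\langle zz^*\rangle\|\le\frac{\lambda^2}{\log K},\qquad\max_k\|z(k)\|\le\frac{\lambda\sqrt K}{\log K}.$$

*For a fixed scalar function $\eta$, with probability at least $1-K^{-10}$,*

$$\|\mathrm{err}_R(z\eta)\|\le C\lambda\|\eta\|_\infty/\sqrt m.$$

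*The hypotheses hold for $z=Zs$ with $\lambda=2\|Z\|_\diamond$.*

*Proof.* We use the following consequence of the Talagrand–Bousquet inequality [15]. Let $X$ be a sum of $m$ i.i.d. centered vectors, each with norm at most $U$ and variance at most $V$ in every unit direction. Then, with probability at least $1-e^{-x}$,

$$\|X\|\le C\big(\mathbf E\|X\|+\sqrt{mVx}+Ux\big).$$

Normalize $\|\eta\|_\infty=1$ and let $X=m\,\mathrm{err}_R(z\eta)$. Then $\mathbf E\|X\|\le\lambda\sqrt m$. Take $V=\lambda^2/\log K$, $U=2\lambda\sqrt K/\log K$, and $x=10\log K$, and recall that $m\ge K$. The last assertion follows from (10) and $\|s(k)\|\le\sqrt K$. ∎

### B. A right inverse from the progressions

**Lemma 5.** *Fix a separated set. With probability at least $0.99$, the construction below, which uses only $Q$ and the frequencies, gives a matrix $\Theta$ with*

$$s_Q\Theta=I,\qquad\|\Theta\|_\diamond\le C.$$

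*Suppose also that $z$ is a fixed vector function with at most $K$ coordinates, that $\langle zz^*\rangle\preceq I$, and that $\|z_n\|_\infty\le1$ and $\|\widetilde z_n\|_1\le1$ for all $n$. Then, with probability at least $0.98$, these conclusions hold together with*

$$\|z_Q\Theta\|_\diamond\le C\sqrt K.$$

*Proof.* Let $p_n\in\mathbb Z_L$ be an integer nearest to $f_n$. These integers are distinct. Put $b_l=\widetilde{\chi_{f_l}}$. By (9),

$$|b_l(q)|\le C(1+|q-p_l|)^{-2}.$$

For $|x|\le1/2$ we have $\cos(2\pi x(k/L-1/2))\ge\sin^2(\pi k/L)$. Hence $|b_n(p_n)|\ge\langle2\sin^4(\pi k/L)\rangle=3/4$.

When a level $j$ is fixed, we abbreviate $D=D_j$ and $B=B_j$. For a progression $P$ of that level with offset $a$ and step $h$, let $d_P(q,q')$ be the distance from $h(q-q')/L$ to $\mathbb Z$. The Fejér kernel

$$H_P(q)=\frac1B\sum_{|\ell|<B}\Big(1-\frac{|\ell|}B\Big)e^{2\pi i\ell hq/L}$$

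satisfies $0\le H_P\le1$, $H_P(0)=1$, and $H_P(q-q')\le(2Bd_P(q,q'))^{-2}$. Since $L$ is prime and $2B<L$, for $q\ne q'$ we have

$$\mathbf EH_P(q-q')=1/B,\qquad\Pr\{d_P(q,q')\le D/B\}\le3D/B.$$

*Step 1: Assigning modes to levels.* Let $U_1$ be the set of all modes. We construct sets $U_1\supseteq U_2\supseteq\cdots$, where $U_j$ depends only on the levels below $j$. We declare failure as soon as one of them violates

$$|U_j|\le K(D_1/D_j)^6. \tag{11}$$

Note that (11) implies $|U_j|\le B/D^3$.

Condition on the earlier levels and assume (11). Call $q\in\mathbb Z_L$ *blocked* in a level-$j$ progression $P$ if either

1. $d_P(q,p_n)\le D/B$ for some $n\in U_j$ with $p_n\ne q$, or
2. $\sum_l\sum_{q'\ne q}|b_l(q')|H_P(q'-q)>D^6$.

The first event has probability at most $3/D^2$. By Markov's inequality, the second has probability at most $CK/(BD^6)\le1/D^2$.

The *core* consists of the $q$ with $|q-p_l|\le D$ for some $l\in U_1$. It has at most $3DK$ elements. A core element is *crowded* if it is blocked in at least $D$ of the $D^2$ progressions. By independence, this has probability at most

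$$\binom{D^2}{D}(4/D^2)^D\le4^D/D!.$$

Place $n\in U_j$ in $U_{j+1}$ in either of two cases:

- $p_n$ is crowded;
- in some progression $P$ of level $j$, the point $p_n$ is unblocked and $d_P(p_n,q)\le D/(2B)$ for a crowded $q$.

In a given progression, the unblocked $p_n$ with $n\in U_j$ are more than $D/B$ apart. Each crowded $q$ therefore accounts for at most $D^2+1$ members of $U_{j+1}$. For large $D_1$,

$$\mathbf E|U_{j+1}|\le3DK(D^2+1)4^D/D!\le K4^{-D}.$$

Thus $|U_{j+1}|\le K2^{-D_j}$ except with probability $2^{-D_j}$. Since $D_j\ge6j$, this gives (11) at the next level. At level $j_*$ it gives $U_{j_*+1}=\emptyset$. Let $\mathcal E$ be the event that (11) holds throughout and the last set is empty. We declare failure outside $\mathcal E$, and

$$\Pr(\mathcal E)\ge1-\sum_j2^{-D_j}\ge0.99.$$

*Step 2: An approximate inverse.* Let $\phi_{P,n}$ be the column vector indexed by the list $Q$ and supported on $P$, whose entry at $k=a+\ell h\bmod L$ is

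$$\frac1B\Big(1-\frac{|\ell|}B\Big)w(k)\overline{\chi_{p_n}(k)}.$$

Fourier inversion gives, for any scalar function $F$,

$$F_Q\phi_{P,n}=\sum_q\widetilde F(q)\chi_{q-p_n}(a)H_P(q-p_n).$$

For $n\in U_j\setminus U_{j+1}$, say that $n$ *uses* the level-$j$ progressions in which $p_n$ is unblocked. There are at least $D^2/2$ of them. Define column $n$ of $\Phi$ as the average of $\phi_{P,n}/b_n(p_n)$ over these progressions. For $q\ne p_n$, let $\alpha_n(q)$ be the corresponding average of $H_P(q-p_n)$, and set $\alpha_n(p_n)=0$. Then

$$\Big|(F_Q\Phi)_n-\frac{\widetilde F(p_n)}{b_n(p_n)}\Big|\le\frac43\sum_q|\widetilde F(q)|\alpha_n(q). \tag{12}$$

Let $\gamma_j(q)=\sum_{n\in U_j\setminus U_{j+1}}\alpha_n(q)$, and let $\pi_j(q)$ be the fraction of level-$j$ progressions in which $q$ is blocked. We claim that

$$\gamma_j(q)\le2\pi_j(q)+6/D^2\ \text{ for all }q,\qquad\gamma_j(q)\le3/D\ \text{ on the core}. \tag{13}$$

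Fix $P$, and consider the modes $n$ that use $P$ and have $p_n\neq q$. Those with $d_P(q,p_n)>D/(2B)$ contribute at most

$$2\sum_{\ell\ge0}(D(2\ell+1))^{-2}\le3/D^2$$

to $\sum_nH_P(q-p_n)$. At most one other mode remains, and it contributes at most $1$. Such a mode can exist only if $q$ is blocked in $P$. By the definition of $U_{j+1}$, it cannot exist if $q$ is crowded. The averaging weights are at most $2/D^2$, and uncrowded core elements have $\pi_j(q)<1/D$. This proves (13).

Set $\Delta=I-s_Q\Phi$. The $\ell_1$ mass of $b_l$ outside the level-$j$ core is at most $C/D_j$. Hence (12) and (13) give

$$\max_l\sum_n|\Delta_{l,n}|\le\frac C{\Lambda^2}+\sum_j\frac C{D_j}\le\frac12.$$

The second blocking condition and (12) bound the absolute column sums of $\Delta$ by $CD_{j_*}^6$. Since $D_{j_*}\le2\log_2K$, the Schur test gives $\|\Delta\|\le C\log^3K$.

The matrix $\Phi$ is block diagonal, with one block $\Phi_j$ per level. For coefficients $x_n$ supported on the modes that use $P$,

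$$\Big\|\sum_nx_n\phi_{P,n}\Big\|^2\le\frac4B\sum_{n,l}|x_n||x_l|H_P(p_n-p_l)\le\frac8B\|x\|^2.$$

There are $D^2$ progressions, and each enters a column with weight of modulus at most $8/(3D^2)$. Therefore $\|\Phi_j\|^2\le C/(B_jD_j^2)$. In particular, $\|\Phi\|^2\le C(\log K)/K$.

*Step 3: The exact inverse.* Define

$$\Theta=\Phi(I-\Delta)^{-1}=\sum_{\ell\ge0}\Phi\Delta^\ell,$$

so that $s_Q\Theta=I$. Each row of $\Delta^\ell$ has $\ell_1$ norm at most $2^{-\ell}$. By (11),

$$\|\Phi\Delta^\ell\|_F^2\le4^{-\ell}\sum_j\|\Phi_j\|^2|U_j|\le C4^{-\ell}\sum_jD_j^{-5}\le C4^{-\ell}.$$

Thus $\|\Theta\|_F\le C$.

For the spectral norm, split the series at $\ell_0=\lceil\log_2\log K\rceil$. The terms with $\ell<\ell_0$ have total spectral norm at most

$$\ell_0\|\Phi\|(C\log^3K)^{\ell_0}=K^{-1/2+o(1)}.$$

The other terms have total Frobenius norm at most $C/\log K$. Hence $\|\Theta\|_\diamond\le C$.

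*Step 4: The action on $z$.* Given that the construction reaches level $j$, we have $\mathbf E\pi_j(q)^2\le\mathbf E\pi_j(q)\le4/D_j^2$ for each fixed $q$. By (13),

$$\big(\mathbf E[1_{\mathcal E}\gamma_j(q)^2]\big)^{1/2}\le C/D_j.$$

By (12),

$$\|(z_n)_Q\Phi\|_1\le\frac43\sum_q|\widetilde z_n(q)|\Big(1+\sum_j\gamma_j(q)\Big).$$

Minkowski's inequality now gives $\mathbf E[1_{\mathcal E}\|(z_n)_Q\Phi\|_1^2]\le C$. After excluding a further event of probability $0.005$, we have $\sum_n\|(z_n)_Q\Phi\|_1^2\le CK$. Right multiplication by $\Delta$ contracts the $\ell_1$ norm of a row by a factor of at least two, so

$$\|z_Q\Phi\Delta^\ell\|_F\le C2^{-\ell}\sqrt K\quad\text{for all }\ell.$$

In particular, $\|z_Q\Theta\|_F\le C\sqrt K$.

The entries of $Q$ are uniform and pairwise independent. Consequently,

$$\mathbf E\big\|z_Qz_Q^*-|Q|\langle zz^*\rangle\big\|_F^2\le|Q|K^2.$$

Except with probability $0.005$, it follows that $\|z_Q\|^2\le|Q|+CK\sqrt{|Q|}=K^{3/2+o(1)}$. Splitting the series at $\ell_0$ again yields

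$$\|z_Q\Theta\|\le K^{1/4+o(1)}+C\sqrt K/\log K\le C\sqrt K/\log K.\qquad∎$$

### C. Exact filters and the exclusion of false frequencies

We now correct a Monte Carlo average over $R$ so that it is exact on the given sinusoids, in the manner of control variates. For a scalar function $\eta$, define the column vector $W_\eta$, indexed by $\Omega$, by

$$W_\eta|_R=\big(\eta(k)/m\big)_{k\in R},\qquad W_\eta|_Q=-\Theta\,\mathrm{err}_R(s\eta). \tag{14}$$

Since $s_Q\Theta=I$,

$$s_\Omega W_\eta=\langle s\eta\rangle. \tag{15}$$

Condition on a list $Q$ for which $\|\Theta\|_\diamond\le C$, and fix $\eta$ with $\|\eta\|_\infty\le C$. Lemma 4, applied to $\Theta s$, shows that with probability at least $1-K^{-10}$,

$$\|W_\eta\|\le C/\sqrt m. \tag{16}$$

**Lemma 6.** *Fix a nonempty separated set, and let $d(f)=\min_n|f-f_n|$. With probability at least $0.98$, for all real $f$ and all row vectors $x$,*

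$$\|(\chi_f-xs)_\Omega\|\ge c\sqrt m\,\min\{1,d(f)\}.$$

*Proof.* Fix $f$ with $d=d(f)>0$, let $f_n$ be a nearest frequency, and put

$$F=\frac{\chi_f-\chi_{f_n}}{\min\{1,d\}}.$$

Then $\|F\|_\infty\le2\pi$. It suffices to show that $F_\Omega$ has distance at least $c\sqrt m$ from the row space of $s_\Omega$.

We first work in the seminorm $\|F\|_w^2=\langle w|F|^2\rangle$. The window is at least $1$ on a block of $L'\ge L/3$ consecutive indices. Let $\xi$ be the average of $\chi_{f-f_n}$ on that block. Then

$$\min_\alpha\|\chi_f-\alpha\chi_{f_n}\|_w^2\ge(1-|\xi|^2)/3.$$

If $d\ge L/L'$, the geometric sum gives $|\xi|\le1/2$. Otherwise,

$$1-|\xi|^2=\frac2{L'^2}\sum_{k,k'}\sin^2\frac{\pi d(k-k')}L\ge cd^2,$$

where $k,k'$ range over the block and we retain the pairs with $|k-k'|\le L'/2$. In both cases, $\min_\alpha\|F-\alpha\chi_{f_n}\|_w\ge c$.

Next,

$$\sum_{l\ne n}|\langle wF\overline{\chi_{f_l}}\rangle|\le C/\Lambda^2.$$

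For $d\ge1$, this follows by applying (9) to both terms of $F$, since $|f-f_l|\ge\Lambda/2$ for $l\ne n$. For $d<1$, it follows by writing $F=\rho(k/L)\chi_{f_n}$ with $\|\rho\|_{C^2}\le C$.

Let $\Pi F=\sum_la_l\chi_{f_l}$ be the $w$-orthogonal projection of $F$. The bound on $G^{-1}-I$ gives $\|a\|_1\le C$ and $\sum_{l\ne n}|a_l|\le C/\Lambda^2$. Therefore $\|F-\Pi F\|_w\ge c-C/\Lambda^2$. For large $\Lambda$, the function $\eta=w\,\overline{(F-\Pi F)}$ satisfies

$$\|\eta\|_\infty\le C,\qquad\langle s\eta\rangle=0,\qquad\langle F\eta\rangle=\|F-\Pi F\|_w^2\ge c_0$$

for an absolute constant $c_0>0$.

Condition on the first conclusion of Lemma 5. By (15), $W_\eta$ annihilates the row space of $s_\Omega$. By Hoeffding's inequality, $|\mathrm{err}_R(F\eta)|\le c_0/4$ except with probability $K^{-10}$. When (16) also holds,

$$|F_\Omega W_\eta|\ge\frac{3c_0}4-C\sqrt{|Q|/m}\ge\frac{c_0}2,$$

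provided $\beta$ is large in terms of $D_1$. Dividing by $\|W_\eta\|$ shows that the desired distance is at least $c_1\sqrt m$, where $c_1>0$ is absolute. For this $f$, the failure probability is at most $2K^{-10}$.

The frequencies and the midpoints between them cut the circle into at most $2K$ arcs. On each arc, the map $f\mapsto F$ is $C$-Lipschitz in the supremum norm. The family of all these $F$ thus has a $(c_1/4)$-net of size $O(L)=O(K^3)$. A union bound over the net costs probability at most $0.01$. Passing to a net point changes $F_\Omega$ by at most $(c_1/4)\sqrt{2m}\le c_1\sqrt m/2$, which completes the proof. ∎

### D. Proof of Theorem 2 (recovery of all modes)

All design constants are now fixed, and $C$ may depend on them. We show that one run has error at most $C\kappa\nu$ with probability at least $0.9$.

*1) Aliasing.* Take $t_{\max}\ge8\pi\Lambda/\delta_{\min}$. For $l\ne n$, the real number $|\omega_l-\omega_n|gL/(2\pi)$ is uniform on $[x/2,x]$ for some $x\ge4\Lambda$.

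If $x\le L/2$, then $|f_l-f_n|\ge2\Lambda$ surely. Otherwise, the probability of falling within $2\Lambda$ of $L\mathbb Z$ is at most

$$\frac{4\Lambda(x/(2L)+1)}{x/2}\le\frac{20\Lambda}L.$$

Hence all the $f_n$ are $2\Lambda$ apart, except with probability $10\Lambda/K\le0.01$. We condition on such a $g$.

*2) Noise.* The averaged noise matrices $E$ and $E'$ have entries of variance $\sigma^2/r$. By the standard Gaussian norm bound [16, Theorem 4.4.5], both have norm at most $C\sigma(\sqrt N+\sqrt{m_0})/\sqrt r$ with probability at least $0.99$. Since $K\le m_0\le CN$, a large $C_1$ ensures that

$$\|E\|,\ \|E'\|\le\nu\sqrt{m_0}. \tag{17}$$

Put $\mu=\nu\|\Psi^\dagger\|$.

*3) Frequencies.* Assume (17) and the conclusion of Lemma 6 for $\Omega$. If $u$ attains the minimum in (4), then

$$\|(\chi_f-u^*\Psi\Gamma s)_\Omega\|\le\sqrt{m_0J(f)}+\nu\sqrt{m_0}\|u\|\le2\sqrt{m_0J(f)}.$$

Therefore $\min\{1,d(f)\}\le C_2\sqrt{J(f)}$ for all $f$, where $C_2$ is absolute. Set $c_*=1/(4C_2^2)$. Every $f$ with $J(f)\le c_*$ then lies within $1/2$ of a unique $f_n$.

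If $A_n\neq0$, take $u^*$ in (4) to be row $n$ of $\Psi^\dagger$ divided by $A_n$. This gives

$$J(f_n)\le2\mu^2/|A_n|^2.$$

Let $\mathcal I$ be the set of $n$ for which $J\le c_*$ somewhere within $1/2$ of $f_n$. An arc deleted in step 2 of the algorithm covers one of these neighborhoods and meets no other. The algorithm therefore selects exactly one point $\hat f_n$ for each $n\in\mathcal I$, and nothing else. This point minimizes $J$ on its neighborhood, so $J(\hat f_n)\le J(f_n)$. For $n\notin\mathcal I$ we have $J(f_n)>c_*$. Writing $\hat f_n=f_n+\varepsilon_n$, we obtain

$$|\varepsilon_n|\le\tfrac12,\quad|A_n\varepsilon_n|\le C\mu\quad(n\in\mathcal I),\qquad|A_n|\le C\mu\quad(n\notin\mathcal I). \tag{18}$$

*4) The unexplained signal.* Condition on $g$, $\Omega$, and $Y$, and suppose that (18) holds. The selected frequencies form a fixed separated set, and $\Omega'=(Q',R')$ is still a fresh pattern. Let $\hat s$ and $\hat G$ be the sinusoid vector and Gram matrix of this set. We have

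$$v(gk)=\sum_{n\in\mathcal I}A_n\psi_n\chi_{\hat f_n}(k)+\Psi z(k),\qquad z_n(k)=\rho_n(k/L)\chi_{f_n}(k),$$

where $\rho_n(x)=A_n(1-e^{2\pi i\varepsilon_nx})$ for $n\in\mathcal I$, and $\rho_n=A_n$ otherwise.

By (18), the $\ell$th Taylor coefficient of every $\rho_n$ has modulus at most $C\mu(2\pi)^\ell/\ell!$. Hence $\|\rho_n\|_{C^2}\le C\mu$, and (9) gives

$$\|z_n\|_\infty\le C\mu,\qquad\|\widetilde z_n\|_1\le C\mu.$$

For a unit vector $x$, apply (10) to each Taylor term of $x^*z$ and sum. This yields

$$\langle|x^*z|^2\rangle^{1/2}\le\sum_{\ell\ge0}C\mu\frac{(2\pi)^\ell}{\ell!}\le C\mu.$$

Thus either $z=0$, or $z/(C\mu)$ satisfies the hypotheses of Lemma 5. Apply that lemma to $Q'$ and the selected frequencies. With probability at least $0.98$,

$$\hat s_{Q'}\Theta=I,\qquad\|\Theta\|_\diamond\le C,\qquad\|z_{Q'}\Theta\|_\diamond\le C\mu\sqrt K.$$

*5) Mode shapes.* For $n\in\mathcal I$, let $e_n$ be the corresponding coordinate vector and set

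$$\eta_n(k)=w(k)\hat s(k)^*\hat G^{-1}e_n. \tag{19}$$

Then $\|\eta_n\|_\infty\le4$ and $\langle\hat s\eta_n\rangle=e_n$. Form $W_{\eta_n}$ by (14), using $\hat s$ and $\Omega'$. By (15), the output $\hat x_n=Y'W_{\eta_n}$ satisfies

$$\hat x_n-A_n\psi_n=\Psi z_{\Omega'}W_{\eta_n}+E'W_{\eta_n}.$$

By (16) and (17), the last term has norm at most $C\nu$. For the other term, (14) gives

$$z_{\Omega'}W_{\eta_n}=\langle z\eta_n\rangle+\mathrm{err}_{R'}(z\eta_n)-\mathrm{err}_{R'}\big((z_{Q'}\Theta)\hat s\,\eta_n\big).$$

The first summand has norm at most $C\mu$, by the Cauchy–Schwarz inequality and $\|\langle zz^*\rangle\|\le C\mu^2$. Given $Q'$, both $z$ and $(z_{Q'}\Theta)\hat s$ satisfy the hypotheses of Lemma 4 with $\lambda=C\mu\sqrt K$. The other two summands therefore have norm at most $C\mu\sqrt{K/m}\le C\mu$.

These bounds hold for all $n\in\mathcal I$ at once, except with probability $3K^{-9}\le0.01$. We conclude that

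$$\|\hat x_n-A_n\psi_n\|\le C(\|\Psi\|\mu+\nu)\le C\kappa\nu.$$

Match each $n\notin\mathcal I$ with a zero output. By (18) and $\|\Psi\|\ge1$, the same bound holds for these modes. The failure probabilities in parts 1–5 sum to at most $0.07$.

*6) Combining runs.* By Hoeffding's inequality, $n_0\asymp\log(2/\tau)$ runs ensure that, with probability at least $1-\tau$, more than half of the lists are within $\lambda=C\kappa\nu$ of the true list. Each such list has median distance at most $2\lambda$, and hence so does the returned list. The returned list is therefore within $2\lambda$ of a successful one, and within $3\lambda$ of the truth.

Finally, (5) gives $r\ge1$ and $rK\ge cM/\log(2/\tau)$. Substituting this into the definition of $\nu$ proves (6). ∎

### E. Proof of Theorem 3 (lower bounds)

In each case we draw $\Psi$ at random, independently of the sample times, and bound the average success probability for every fixed choice of times. Some fixed $\Psi$ then has the required property. We use the fact that two data distributions with means $V$ and $V'$ have Kullback–Leibler divergence $\|V-V'\|_F^2/\sigma^2$.

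*(a)* Assume $\sigma>0$, since otherwise there is nothing to prove. Let $\Psi_0$ consist of the first $K$ columns of the $N\times N$ identity. Let $T$ contain the indices $l\ne n$ with $|A_l|\le|A_n|$, together with $K+1,\dots,N$. Then $d=|T|\ge(N-1)/2$.

Let $u$ be supported on $T$ with independent uniform entries $\pm d^{-1/2}$. Obtain $\Psi$ from $\Psi_0$ by rotating the plane of $e_n$ and $u$ through the angle

$$\theta=c'\min\{1,\sigma\sqrt{N/M}/|A_n|\},$$

where $c'\le1/2$ is a small constant. Thus $\psi_n=e_n\cos\theta+u\sin\theta$.

The rotation moves a noiseless sample $y$ by a squared distance of at most $\theta^2(|y_n|^2+|u^Ty|^2)$. The average of this over $u$ is at most $2\theta^2|A_n|^2$. Hence the mutual information between $u$ and the data is at most $2\theta^2|A_n|^2M/\sigma^2\le2c'^2N$.

The mode shapes belonging to $u$ and $u'$ have a positive inner product, so their distance up to phase is $\|u-u'\|\sin\theta$. If one output is within $(\sin\theta)/2$ of both, then $u^Tu'\ge1/2$. By Hoeffding's inequality, any fixed list of $K$ outputs therefore succeeds for at most a fraction $p=Ke^{-d/8}$ of the vectors $u$. Fano's inequality [17] bounds the success probability by

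$$\frac{2c'^2N+\log2}{\log(1/p)}.$$

This is below $1/2$ for small $c'$ and large $K_1$.

*(b)* Let $\Psi=\Psi_0O$, where $O$ is a uniformly random $K\times K$ orthogonal matrix. Let $\mathcal H\subseteq\mathbb R^K$ be the orthogonal complement of the real and imaginary parts of the columns of $\Gamma S$. Then $\dim\mathcal H\ge K/2$.

We may generate $O$ as $O_0O_1$ with independent factors. Here $O_0$ is uniform, while $O_1$ is uniform on the orthogonal group of $\mathcal H$ and fixes $\mathcal H^\perp$. The data do not depend on $O_1$.

Choose $n$ such that the projection of $e_n$ onto $\mathcal H$ has squared norm at least $1/2$. Given $O_0$ and the data, $\psi_n$ is the sum of a fixed vector of norm at most $1/\sqrt2$ and a vector of norm at most $1$ whose direction is uniform in a space of dimension at least $K/2$. By concentration on the sphere, all $K$ outputs satisfy

$$|\hat\psi^*\psi_n|\le1/\sqrt2+0.1,$$

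except with probability $CKe^{-cK}$. Their distances from $\psi_n$, up to phase, then exceed $1/2$.

*(c)* Use the same construction, but let $\mathcal H$ consist of the real vectors $x$ for which $p_x(\zeta)=\sum_nx_n\zeta^{n-1}$ vanishes at $1$ to order at least $\lfloor K/2\rfloor$. Again $\dim\mathcal H\ge K/2$.

For a unit vector $x$ in the complex span of $\mathcal H$, we have $|p_x|\le2^K$ on the disk $|\zeta-1|\le1$. The Schwarz lemma gives

$$|p_x(\zeta)|\le2^K16^{-\lfloor K/2\rfloor}\le4\cdot2^{-K}\quad\text{for }|\zeta-1|\le1/16.$$

This covers $\zeta=e^{i\delta_{\min}t}$ for every $t\in[0,t_{\max}]$. Each column of $S$ thus has a projection of norm at most $4\cdot2^{-K}$ onto the complex span of $\mathcal H$.

Replacing $O_1$ by the identity moves each noiseless sample by at most $8A2^{-K}$. The divergence between the two data distributions is at most

$$64MA^24^{-K}/\sigma^2\le64\cdot2^{-K}.$$

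After this replacement the data are independent of $O_1$, so the argument of part (b) applies. By Pinsker's inequality, the success probability with the actual data is at most $CKe^{-cK}+C2^{-K/2}<1/2$. ∎
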